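# Sparse Sampling at the Rate of Innovation in the Fractional Fourier Domain: A Classification of Real Bandlimited Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $K$ spikes has $2K$ parameters, and $2K$ consecutive samples recover it when the sampling kernel is a sinc. This holds in the Fourier and fractional Fourier transform (FrFT) domains. For a kernel made of $M$ shifted sincs, the known time-domain guarantee rises to $2KM$ samples. This paper determines which kernels attain the minimal count, among all real bandlimited kernels sampled at or above their Nyquist rate. We prove that $2K$ samples determine $K$ spikes for every $K$ if and only if the kernel's spectrum is, up to gain and delay, a power of $\cos(\omega/2)$. For these kernels we give an exact time-domain algorithm, and the converse holds for every decoder. We then allow $2K$ linear measurements to be formed from a longer window. A window of $(2+o(1))K$ samples suffices exactly for all-pole filterings of the same kernels. Apart from their rational filterings, every kernel whose spectrum is analytic at zero frequency needs a window of at least $4K-1$ samples, and this bound is attained.

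## I. Introduction

In 1795, Prony showed that $2K$ equispaced values determine a sum of $K$ exponentials. Two centuries later, Vetterli, Marziliano and Blu [1] turned this into a sampling principle. A stream of spikes, although not bandlimited, can be recovered from about as many low-pass samples as it has parameters. This is called sampling at the *rate of innovation*.

The principle extends to the FrFT, which goes back to Condon [2]. For $\theta\notin\pi\mathbb Z$ and up to a constant, this transform is
$$\widehat f_\theta(\omega)=\int f(t)\,e^{\jmath\left(\frac{t^2+\omega^2}{2}\cot\theta-\frac{\omega t}{\sin\theta}\right)}dt ,$$
and $\theta=\pi/2$ gives the Fourier transform. Work on sparse sampling has followed two routes.

◆ **Transform-Domain Recovery.** Spectral values or moments are extracted from the samples and passed to Prony's method [1], [3], [4]. With finitely many samples, the extraction is exact for periodic streams and for specially designed time-limited kernels [5], [6]. For general kernels it is approximate [7]. Least-squares recovery at the minimal count is available when the sampling map is assumed to be stably invertible [8].

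◆ **Time-Domain Recovery.** A bandlimited kernel has infinite support, so a finite window causes spectral leakage. For the sinc kernel, [1] avoids leakage by annihilating the samples directly. Pavlíček and Bhandari extended this method as follows.

**Theorem 1** (Time-Domain Sampling Criterion [9]). *Let the dechirped kernel be $\sum_{m=0}^{M-1}p_m\operatorname{sinc}(t/T-m)$. Then $K$ spikes off the sampling grid can be recovered from $2KM$ consecutive samples of period $T$.*

**Motivation and Contributions.** Theorem 1 meets the rate of innovation only for $M=1$. This leaves two questions.

- Which bandlimited kernels allow recovery from $2K$ samples? The extra samples might be required by the kernel, or only by the algorithm.
- Does the answer change if a few more samples are allowed?

To our knowledge, the only general lower bound available is the parameter count [8], which does not distinguish between kernels. We answer both questions for real kernels.

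- We recover $K$ spikes from $2K$ samples for the *binomial kernels* $\binom{\nu}{x}$, $\nu>-1/2$, whose spectra are powers of a cosine (Theorem 2). No other bandlimited kernel allows this for all $K$, whatever the decoder (Theorem 3).
- We study the shortest window $N_\psi(K)$ from which $2K$ real linear measurements determining the signal can be formed. We find all kernels with $N_\psi(K)=(2+o(1))K$ (Theorem 4) and prove a sharp factor-two gap (Theorem 5).

The table summarizes the results. Here $\delta>0$ depends on the kernel.

| Kernel | Window $N_\psi(K)$ |
|---|---|
| Binomial (sinc, cosine, Hann, …) | $2K$ |
| Binomial with an all-pole filter $1/q$ | $2K+\deg q$, once $2K>\deg q$ |
| Binomial with any other rational filter (Hamming, …) | $\ge(2+\delta)K$ for large $K$ |
| Any other kernel with spectrum analytic at $0$ | $\ge 4K-1$ for every $K$ |
| Any remaining kernel | $\ge(2+\delta)K$ for infinitely many $K$ |

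For $K=1$, and with time and frequency exchanged, the recovery formula for binomial kernels corresponds to known interpolated DFT estimators [10], [11]. Reproducing moments by combining samples follows [5]. The converse proofs use standard ideas from Chebyshev systems and Gaussian quadrature [12].

## II. Mathematical Preliminaries

**Definition 1** (Chirp Modulation and Fractional Convolution [13]). Let $\xi_\theta(t)=\exp(\jmath\frac{\cot\theta}{2}t^2)$. Omitting a constant, $f*_\theta g=\xi_\theta^*\cdot\big((\xi_\theta f)*(\xi_\theta g)\big)$.

**Definition 2** (Bandlimited Functions). $PW$ is the space of real $f\in L^2(\mathbb R)$ whose spectrum $\widehat f(\omega)=\int f(x)e^{-\jmath\omega x}dx$ vanishes outside $[-\pi,\pi]$.

We use three classical facts about a nonzero $f\in PW$ [14]. The third follows from the Cartwright–Levinson theorem.

- **(F1)** $f$ is entire, $|f(z)|\le Ce^{\pi|\operatorname{Im}z|}$, and $f(x)\to0$ as $x\to\pm\infty$. It does not vanish identically on any lattice $\alpha+\mathbb Z$.
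- **(F2)** $\int |\log|f(x)||\,(1+x^2)^{-1}dx<\infty$. Hence $f$ cannot decay exponentially on a half-line.
- **(F3)** Counted with multiplicity, $f$ has at most $X+o(X)$ zeros in each of $[0,X]$ and $[-X,0]$.

Write $(Sf)(x)=f(x+1)$, $\Delta=S-1$ and $\mathbb N=\{0,1,\dots\}$. Let $\mathcal P_D$ denote the real polynomials of degree at most $D$.

**Definition 3** (Binomial Kernels). For $\nu>-1$, let
$$\rho_\nu(x)=\binom{\nu}{x}=\frac{\Gamma(\nu+1)}{\Gamma(x+1)\Gamma(\nu-x+1)} .$$
By Cauchy's integral [15], $\widehat\rho_\nu(\omega)=(1+e^{-\jmath\omega})^\nu$ for $|\omega|<\pi$, and $\widehat\rho_\nu=0$ elsewhere. Thus $|\widehat\rho_\nu|=(2\cos\frac\omega2)^\nu$ in the band, and $\rho_\nu\in PW$ exactly when $\nu>-1/2$.

A kernel $\psi\in PW$ is *filtered binomial* if
$$q(S)\psi=p(S)\rho_\nu(\cdot-\tau),\qquad \nu>-\tfrac12,\quad \tau\in\mathbb R. \tag{1}$$
Here $p,q$ are coprime real polynomials with no zero at $0$ or $-1$, and $q$ has no zero on the unit circle. The kernel is of *FIR type* if $q$ is constant, of *all-pole type* if $p$ is constant, and *binomial* if both are.

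Zeros at $0$ and $-1$ can be absorbed into $\tau$ and $\nu$, by Pascal's rule $(1+S)\rho_\nu=S\rho_{\nu+1}$. Write $x^{\underline i}=x(x-1)\cdots(x-i+1)$ and $w(x)=\rho_{\nu+D}(x+D)$. Iterating Pascal's rule and using $\Gamma(x+1)=x\Gamma(x)$ gives
$$(\nu+D)^{\underline i}\,(1+S)^{D-i}\rho_\nu(x)=(x+D)^{\underline i}\,w(x),\qquad 0\le i\le D. \tag{2}$$
Consequently,
$$\{g(S)\rho_\nu: g\in\mathcal P_D\}=w\,\mathcal P_D. \tag{3}$$

**Signal Model and Measurements.** The signal is a finite sum $s(t)=\sum_k c_k\delta(t-t_k)$, with distinct $t_k\in\mathbb R$ and nonzero $c_k\in\mathbb C$. The kernel is $\phi(t)=\xi^*_\theta(t)\psi(t/T)$, where $0\ne\psi\in PW$. This covers sampling at or above the Nyquist rate. We observe $y=s*_\theta\phi$ at times $nT$. After dechirping,
$$\tilde y[n]=\xi_\theta(nT)\,y(nT)=\sum_k a_k\psi(n+x_k),\qquad a_k=c_k\xi_\theta(t_k),\quad x_k=-t_k/T. \tag{4}$$
From now on, $a_k$ and $x_k$ are called the amplitudes and locations. All results hold for every $\theta\notin\pi\mathbb Z$.

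**Problem Statement.** Linear measurements *determine $K$ spikes* if there is a Lebesgue null set $Z\subset\mathbb R$ such that distinct signals with at most $K$ spikes, none in $Z$, have distinct measurements. Equivalently, no nonzero signal with at most $2K$ spikes, none in $Z$, has zero measurements. An exceptional set is needed even for the sinc kernel, which does not see on-grid spikes outside the window.

Let $N_\psi(K)$ be the least $N$ such that some $2K$ real linear combinations of $\tilde y[0],\dots,\tilde y[N-1]$ determine $K$ spikes. It is infinite if there is no such $N$. We have $N_\psi(K)\ge2K$, with equality exactly when $2K$ consecutive samples determine $K$ spikes. The task is to find the kernels for which equality holds, exactly or asymptotically. These notions are invariant under scaling, translation and time reversal of $\psi$.

## III. Recovery Algorithm and Guarantees

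**Theorem 2** (Sampling Criterion). *Let $q(S)\psi=\rho_\nu(\cdot-\tau)$. Then $2K+\deg q$ consecutive samples recover every signal with at most $K$ spikes for which*
$$t_k/T+\tau\notin(2K+\mathbb N)\cup(-\nu-1-\mathbb N)\quad\text{for all }k.$$

*Proof.* The proof is an algorithm. Translate the locations so that $\tau=0$, and put $D=2K-1$. Filtering the samples by $q$ gives
$$v[n]=\sum_i q_i\,\tilde y[n+i]=\sum_k a_k\rho_\nu(n+x_k),\qquad 0\le n\le D .$$
By (2),
$$(\nu+D)^{\underline i}\sum_{n=0}^{D-i}\binom{D-i}{n}v[n]=\sum_k b_k\,(x_k+D)^{\underline i},\qquad b_k=a_kw(x_k).$$
The excluded locations are the zeros of $w$, so $b_k\neq0$. A triangular change of basis yields the moments $\mu_i=\sum_k b_kx_k^i$ for $0\le i<2K$.

Now apply Prony's method. The number $J$ of spikes is the rank of $[\mu_{i+l}]_{i,l<K}$. The system $\sum_{l=0}^{J}h_l\mu_{i+l}=0$, $0\le i<J$, with $h_J=1$, has a unique solution, and $\sum_l h_lx^l=\prod_k(x-x_k)$. Its roots are the locations. A Vandermonde system then gives the $b_k$, and hence the $c_k$. ∎

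No separation between spikes is required. For $\nu=0$ and $q=1$, this is the sinc case of [1]. For $\nu=M-1$, the kernel is that of Theorem 1 with $p_m=\binom{M-1}{m}$, and the count falls from $2KM$ to $2K$. The Hann spectrum, for instance, needs $2K$ samples rather than $6K$. Since $\rho_\nu(x)=O(|x|^{-\nu-1})$, the minimal count is compatible with any polynomial rate of decay.

## IV. Converse Bounds for Sparse Sampling

We first show that a short window forces the kernel, after filtering, to vanish on two half-lattices. These zeros identify it as filtered binomial. We then show that any zero of $p$ costs a fixed fraction of extra samples.

Put $d=2K$, $N=d+r$ and $V_N=\{g(S)\psi:g\in\mathcal P_{N-1}\}$. Taking spectra shows that $\dim V_N=N$. Each real combination of the $N$ samples has the form $\sum_k a_kf(x_k)$ with $f\in V_N$.

Suppose that the combinations given by $f_1,\dots,f_d$ determine $K$ spikes. Then $[f_i(x_k)]$ is nonsingular for any $d$ distinct points outside $Z$. So $U=\operatorname{span}\{f_i\}$ has dimension $d$, and no nonzero $f\in U$ has $d$ distinct real zeros outside $Z$. We call such a space *admissible*.

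◆ **Counting Zeros.** For real $x$, let $b(x)=\min_{f\in U}\operatorname{ord}_xf$. The *base set* $W=\{x:b(x)>0\}$ is closed and discrete. A *free zero* of $f\in U$ is a real $x$ with $\operatorname{ord}_xf>b(x)$. Every real zero outside $W$ is free.

**Lemma 1.** *Let $U$ be admissible.*

*(a) A nonzero $f\in U$ has at most $d-1$ free zeros.*

*(b) If a signal with at most $d$ spikes satisfies $\sum_k a_kf(x_k)=0$ for all $f\in U$, then all its spikes lie in $W$.*

*Proof.* (a) Suppose $x_1,\dots,x_d$ are free zeros. Since $U$ is not a finite union of proper subspaces, some $g\in U$ has order $b(x_i)$ at every $x_i$. The quotient $h=f/g$ is nonconstant, is analytic near each $x_i$, and vanishes there.

For all small $\epsilon>0$, the equation $|h|=\epsilon$ has a solution on each side of each $x_i$. So one of the equations $h=\pm\epsilon$ has $d$ solutions. Since $h$ maps null sets to null sets, we can choose $\epsilon$ so that none of them lies in $Z$. Then $f\mp\epsilon g$ contradicts admissibility.

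(b) Otherwise the evaluations at the spikes outside $W$ are linearly dependent on $U$. Complete these spikes to $d$ points outside $W$. Some nonzero $f\in U$ vanishes at all of them, contradicting (a). ∎

◆ **Behavior at Infinity.** Let $U'=\{f\in U:Sf\in U\}$. Both $U$ and $SU$ lie in $V_{N+1}$, so
$$\dim U'=\dim(U\cap SU)\ge d-r-1. \tag{5}$$
In particular, $U'\neq\{0\}$ whenever $N\le4K-2$.

**Lemma 2.** *Let $U$ be admissible and $N\le4K-2$. There is $\varepsilon_+\in\{1,-1\}$ such that $Sf/f\to\varepsilon_+$ at $+\infty$ for every nonzero $f\in U'$. Moreover:*

*(a) If $\varepsilon_+=1$, then $W$ is bounded above. If $\varepsilon_+=-1$, then near $+\infty$ the set $W$ coincides with a half-lattice $\beta+\mathbb N$.*

*(b) Suppose $g_0(S)\psi$ vanishes on a half-lattice $\beta+\mathbb N$ for some polynomial $g_0\neq0$. Then every $f\in U'$ vanishes at $\beta+n$ for all large $n$, and $\varepsilon_+=-1$.*

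*The mirror statements hold at $-\infty$, with a sign $\varepsilon_-$.*

*Proof.* Let $0\ne f\in U'$. The meromorphic function $R=Sf/f$ is nonconstant, because $f\in L^2$. A real solution of $R=\lambda$ is a free zero of $Sf-\lambda f$, and a real pole of $R$ is a free zero of $f$. By Lemma 1, $R$ takes each value finitely often on $\mathbb R$. It therefore has a limit at $+\infty$, possibly infinite.

A limit of modulus above $1$ would make $f$ unbounded, and one of modulus below $1$ would contradict (F2). So the limit is $\pm1$. For another nonzero $g\in U'$, the quotient $f/g$ has finitely many real zeros and poles, and so it eventually has constant sign. Hence $f$ and $g$ give the same limit.

(a) Beyond the last real zero and pole of $R$, the real zeros of $f$ repeat with period $1$, multiplicities included. Their number per period is even if $\varepsilon_+=1$ and odd if $\varepsilon_+=-1$. By (F3), that number is at most $1$. By Lemma 1, $W$ consists of all but finitely many real zeros of $f$.

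(b) The sequence $f(\beta+n)$ eventually satisfies the recurrence given by $g_0$, and it tends to zero. It therefore decays exponentially. Since $|R|\to1$, it must vanish eventually. Part (a) then gives $\varepsilon_+=-1$.

Time reversal gives the statements at $-\infty$. ∎

**Lemma 3.** *Let $U$ be admissible with $W$ bounded above. Let $f_0,\dots,f_m\in U$ be nonzero, with $f_{i+1}/f_i\to0$ at $+\infty$. Then $f_m$ changes sign at no more than $d-1-m$ points outside $W$.*

*Proof.* By Lemma 1, each $f_i$ has constant sign near $+\infty$. Enclose the $v$ sign changes of $f_m$ outside $W$ in disjoint small intervals that avoid $W$.

Choose a small $\eta$ with the eventual sign of $f_m/f_{m-1}$. Then $f_m-\eta f_{m-1}$ still changes sign in each interval. It gains another sign change to the right of these intervals and of $W$, and it is asymptotic to $-\eta f_{m-1}$. Repeating with $f_{m-2},\dots,f_0$ produces an element of $U$ with at least $v+m$ free zeros. Hence $v+m\le d-1$. ∎

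◆ **Zeros on Two Half-Lattices.**

**Lemma 4.** *If a nonzero $f\in PW$ vanishes on $\alpha-\mathbb N$ and on $\beta+\mathbb N$, then $f$ is of FIR type. Hence, if $\varepsilon_+=\varepsilon_-=-1$ in Lemma 2, then every nonzero element of $U$ is of FIR type and $\psi$ is filtered binomial.*

*Proof.* After discarding some points and translating, $f$ vanishes on $-1-\mathbb N$ and on $\mu+1+\mathbb N$ for some $\mu>0$. These are exactly the zeros of $\rho_\mu$, and they are simple. So $f/\rho_\mu$ is entire. We have
$$\rho_\mu(z)=\rho_\mu(\mu-z)=\frac{\Gamma(\mu+1)}{\pi}\,\frac{\Gamma(z-\mu)}{\Gamma(z+1)}\,\sin\pi(z-\mu).$$
Consider the circles centered at $\mu/2$ and passing through $\mu+n+\frac12$, for large integers $n$. On them, Stirling's formula and the symmetry above give $|\rho_\mu(z)|\ge c|z|^{-\mu-1}e^{\pi|\operatorname{Im}z|}$.

By (F1) and Cauchy's estimates, $f/\rho_\mu$ is a polynomial, say of degree $D$. Since $f\in L^2$, we have $\nu=\mu-D>-1/2$. By (3), $f$ is of FIR type.

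If $f=g(S)\psi$, then $\widehat\psi(\omega)=\widehat f(\omega)/g(e^{\jmath\omega})$. Cancelling common factors and absorbing zeros at $0$ and $-1$ gives (1). The conditions on $\nu$ and $q$ follow from $\widehat\psi\in L^2$. ∎

◆ **Cost of a Filter Zero.** The next bound holds for every decoder.

**Proposition 1.** *Let $\psi$ be of FIR type with $p$ nonconstant. There is $\delta>0$ such that, for all large $K$, $\lfloor(2+\delta)K\rfloor$ consecutive samples do not determine $K$ spikes.*

*Proof.* We find $c>0$ with the following property. For every large $N$ and every null set $Z$, some nonzero signal with at most $(1-c)N$ spikes, none in $Z$, has $\tilde y[0]=\dots=\tilde y[N-1]=0$. Any $\delta>0$ with $(2+\delta)(1-c)\le2$ then works.

*Step 1: an invisible signal on a lattice.* Let $\zeta\notin\{0,-1\}$ be a zero of $p$. Time reversal replaces $\zeta$ by $1/\zeta$, so assume $|\zeta|\ge1$. By translating and moving factors $1+S$ into $p$, write $\psi=p(S)\rho_\nu$ with $-1<\nu\le0$. Put $D=N-1+\deg p$ and $\kappa=(1+1/\zeta)^\nu$. Define real numbers $a_l$ by
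$$\sum_{l\ge0}a_lz^l=(1+z)^{-\nu}\sum_{n\ge0}\operatorname{Re}(\kappa\zeta^n)z^n .$$
Place amplitude $a_l$ at $x=-l$, for $0\le l\le D$. Through the kernel $\rho_\nu$, this signal has samples $\operatorname{Re}(\kappa\zeta^n)$ for $0\le n\le D$. Since $p(\zeta)=0$, its first $N$ samples through $\psi$ vanish.

By (3), those samples through $\rho_\nu$ are determined by the functional
$$\Lambda(B)=\sum_{l=0}^D a_lw(-l)B(l),\qquad B\in\mathcal P_D .$$
Let $Z'$ be the null set of $t$ such that $-t\in Z$ or $w(-t)=0$. It suffices to show that $\Lambda$ is nonzero and is a combination of at most $(1-c)N$ evaluations at real points outside $Z'$.

We have $w(-l)=\Gamma(\nu+D+1)/\big((D-l)!\,\Gamma(\nu+l+1)\big)$. So, up to a nonzero constant that we drop, $\Lambda$ is a divided difference on $\{0,\dots,D\}$:
$$\Lambda(B)=\sum_{l=0}^D\frac{u_l\,B(l)}{\prod_{l'\ne l}(l-l')},\qquad u_l=\frac{(-1)^l\,l!\,a_l}{\Gamma(\nu+l+1)} . \tag{6}$$
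The series of $(1+z)^{-\nu}$ converges absolutely at $z=1/\zeta$, to $1/\kappa$. With $\lambda=-\zeta\ne1$, this gives
$$u_l=l^{-\nu}\operatorname{Re}\big(\lambda^l(1+o(1))\big),\qquad l\to\infty. \tag{7}$$
For $A\subset\{0,\dots,D\}$, let $P_A(t)$ be the product of $t-l$ over the integers $l\in[0,D]$ outside $A$. Then $\Lambda(P_AH)$ is the sum (6) for $H$, with $l$ and $l'$ restricted to $A$.

*Step 2: positivity.* We construct an integer $k\ge c_1D$, with $c_1>0$ fixed, and a polynomial $B_0$ of degree $D-2k$ with only real zeros, such that
$$\Lambda(B_0H^2)>0\quad\text{for all } 0\ne H\in\mathcal P_k. \tag{8}$$

Suppose first that $\lambda$ is not a positive real number, and let $\varphi=\arg\lambda$. Modulo $2\pi$, the multiples of $\varphi$ are dense or form a nontrivial finite group. So each of $\cos l\varphi>\frac14$ and $\cos l\varphi<-\frac14$ occurs with bounded gaps. By (7), $u_l$ alternates in sign along some set $A$ of $2k+1$ points, with $k\ge c_1D$. The denominators in the restricted sum also alternate. All its weights therefore have one sign, and $B_0=\pm P_A$ satisfies (8).

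Now suppose $\lambda>1$. Fix an integer $h$ with $\lambda^h>2^{25}$. Put $k=\lfloor D/(8h)\rfloor$ and
$$A=\{D-ih:0\le i\le4k\},\qquad E(i)=\prod_{n=0}^{2k-1}\left(n+\tfrac12-i\right),\qquad B_0(t)=P_A(t)\,E\!\left(\tfrac{D-t}{h}\right).$$
Regard $H$ as a polynomial in $i=(D-t)/h$. By (7), for large $D$, the value $\Lambda(B_0H^2)$ is a positive multiple of
$$\sum_{i=0}^{4k}\binom{4k}{i}\lambda^{-ih}\gamma_i\,(-1)^iE(i)\,H(i)^2,\qquad \tfrac14\le\gamma_i\le2. \tag{9}$$
For $i\le2k$,
$$(-1)^iE(i)\ge2^{-2k}\,i!\,(2k-i)!\ge2^{-4k}(2k)! .$$
For $2k<i\le4k$, we have $|E(i)|\le2^{4k}(2k)!$.

Normalize $H$ so that $\max\{|H(0)|,\dots,|H(k)|\}=1$. Lagrange interpolation gives $|H(i)|\le2^k\binom{4k}{k}\le2^{5k}$ for integers $k<i\le4k$. So (9) is at least
$$(2k)!\left(2^{-4k-2}\lambda^{-kh}-2^{18k+1}\lambda^{-2kh}\right)>0 .$$
This proves (8) in both cases. In particular, $\Lambda\ne0$.

*Step 3: quadrature.* Condition (8) is open, so we may move the zeros of $B_0$ to be distinct and outside $Z'$. Let $\pi_0,\dots,\pi_k$ be the monic orthogonal polynomials of the inner product $\Lambda(B_0H_1H_2)$. For real $\sigma$, set
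$$B_1(t)=(t-\sigma)\pi_k(t)-\gamma\,\pi_{k-1}(t),\qquad \gamma=\Lambda(B_0\pi_k^2)/\Lambda(B_0\pi_{k-1}^2)>0 .$$
Then $\Lambda(B_0B_1H)=0$ for all $H\in\mathcal P_{k-1}$.

The polynomial $B_1$ is the characteristic polynomial of a Jacobi matrix, so it has $k+1$ simple real zeros. Each zero satisfies $\sigma=t-\gamma\pi_{k-1}(t)/\pi_k(t)$. For almost every $\sigma$, these zeros therefore avoid $Z'$ and the zeros of $B_0$.

Thus $B_0B_1$ has $D-k+1$ simple real zeros outside $Z'$, and $\Lambda$ annihilates every polynomial of $\mathcal P_D$ that vanishes at them. So $\Lambda$ is a combination of the evaluations at these zeros. For large $N$, their number is at most $(1-c_1/2)N$. ∎

For the kernels of Theorem 1 with real weights and $p_0p_{M-1}\neq0$, it follows that $(2+o(1))K$ samples suffice only when $p_m\propto\binom{M-1}{m}$.

**Classification at the Minimal Count.**

**Theorem 3** (Rigidity). *For $0\ne\psi\in PW$, the following are equivalent:*

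1. *$2K$ consecutive samples determine $K$ spikes for every $K$.*
2. *They do so for infinitely many $K$.*
3. *$\psi=c\,\rho_\nu(\cdot-\tau)$ for some real $c\ne0$, $\tau\in\mathbb R$ and $\nu>-1/2$.*

*If $2K$ consecutive samples determine $K$ spikes for even one $K\ge1$, then $\psi$ is of FIR type.*

*Proof.* We begin with the last assertion, where $U=V_d$ is admissible. Suppose $\varepsilon_+=1$. For $i\le d-2$ we have $\Delta^i\psi\in U'$, so $\Delta^{i+1}\psi/\Delta^i\psi\to0$ at $+\infty$. Put $f=\Delta^{d-2}\psi$. By Lemma 3, $\Delta f$ changes sign only on $W$.

If $W$ is empty, the sequence $f(n)$ is monotone and tends to zero at both ends. It then vanishes, contrary to (F1).

Otherwise let $x_0=\max W$. The sequence $f(x_0+n)$, $n\ge0$, is monotone, starts at zero and tends to zero. So it vanishes, and $f$ has infinitely many free zeros, contrary to Lemma 1.

Hence $\varepsilon_+=-1$. Time reversal gives $\varepsilon_-=-1$. By Lemma 4, $\psi\in U$ is of FIR type.

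Under condition 2, Proposition 1 now forces $p$ to be constant, which is condition 3. Theorem 2 shows that condition 3 implies condition 1, and condition 1 implies condition 2. ∎

**Classification at the Minimal Rate.** Allowing $o(K)$ extra samples adds only the all-pole filterings.

**Theorem 4** (Asymptotic Rigidity). *Let $0\ne\psi\in PW$. Then $N_\psi(K)/(2K)\to1$ if and only if $\psi$ is of all-pole type. In that case $N_\psi(K)=2K+\deg q$ whenever $2K>\deg q$.*

*Proof.* *Step 1: filtered binomial kernels.* Assume (1), and let $U\subset V_N$ come from measurements that determine $K$ spikes, with $N\le4K-2$. The function $q(S)\psi$ vanishes on two half-lattices. By Lemmas 2(b) and 4, every nonzero $g(S)\psi\in U$ is of FIR type.

Comparing spectra gives
$$\frac{g(z)p(z)}{q(z)}=\tilde p(z)\,z^a(1+z)^b$$
on an arc of the unit circle, for a polynomial $\tilde p$ and real $a,b$. Logarithmic differentiation turns this into an identity of rational functions. Its residues show that $gp/q$ has no pole outside $\{0,-1\}$. Hence $q$ divides $g$.

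The measurements are therefore combinations of $N-\deg q$ consecutive samples through the kernel $q(S)\psi$. In particular $N-\deg q\ge2K$, so
$$N_\psi(K)\ge\min\{2K+\deg q,\ 4K-1\}.$$
If $p$ is constant, Theorem 2 gives the stated value. If $p$ is nonconstant, Proposition 1 gives $N_\psi(K)\ge(2+\delta)K$ for some $\delta>0$ and all large $K$.

It remains to show that $N_\psi(K)/(2K)\to1$ forces $\psi$ to be filtered binomial. Suppose it does not. For each large $K$, fix an admissible $U_K\subset V_N$ with $N=N_\psi(K)=d+r$, so that $r=o(d)$. By Lemma 4, and after time reversal if necessary, $\varepsilon_+=1$ for infinitely many $K$.

Fix one such $K_0\ge2$, large enough that $r\le d/10$ for all $K\ge K_0$. The base set $W_0$ of $U_{K_0}$ is bounded above. Put $C=N_\psi(K_0)\ge4$.

*Step 2: descent.* We prove the following claim.

> Let a nonzero signal with $J$ spikes have $\tilde y[0]=\dots=\tilde y[L-1]=0$, and let $x$ be one of its locations. Then $x+l\in W_0$ for every integer $l$ with $CJ\le l\le L-CJ$.

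We use induction on $J$, and may assume $L\ge2CJ$. If $J\le2K_0$, each translate of the signal by an integer $l\in[0,L-C]$ annihilates $U_{K_0}$. Lemma 1(b) then gives the claim.

Otherwise put $K'=\lceil J/2\rceil$, with window $N'=2K'+r'$. Then $N'\le2J$ and $r'+1\le J/2$. By the same argument, $x,x+1,\dots,x+L-N'$ are base points of $U_{K'}$.

Since $U_{K'}$ has codimension $r'$ in $V_{N'}$, it contains a nonzero $g(S)\psi$ with $\deg g\le r'$. Consider the signal with amplitudes $g_i$ at the points $x+i$. Its samples are $(g(S)\psi)(x+n)$, so at least the first $L-2J$ of them vanish. It has at most $J/2$ spikes, one of them at some $x+i$ with $0\le i\le J/2$.

By induction, $x+l\in W_0$ for all integers $l$ with
$$\tfrac J2+\tfrac{CJ}2\le l\le L-2J-\tfrac{CJ}2 .$$
As $C\ge4$, this range contains $[CJ,L-CJ]$, and the claim follows.

*Step 3: many base points.* Take a large $K$ with $\varepsilon_+=1$, and let $U=U_K$. Choose a basis $f_i=g_i(S)\psi$, $0\le i\le m$, of $U'$ in which the orders of the $g_i$ at $z=1$ strictly increase. By (5), $m\ge d-r-2$.

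Cancelling the common power of $z-1$ in $g_i$ and $g_{i+1}$ gives $A(S)f_{i+1}=B(S)f_i$, for polynomials with $A(1)\neq0$ and $B(1)=0$. Since $Sf_i/f_i\to1$ for every $i$, it follows that $f_{i+1}/f_i\to0$ at $+\infty$. By Lemma 3, $f=f_m$ changes sign at no more than $r+1$ points outside the base set of $U$.

If $W_0$ is infinite, Lemma 2(a) provides $\alpha$ with $\alpha-\mathbb N\subset W_0$. If $W_0$ is finite, put $\alpha=0$.

We use the discrete Rolle theorem: if a sequence tends to zero at both ends and alternates strictly in sign at $i\ge1$ points, then its difference does so at $i+1$ points. Here $f=\Delta^mh$ for a nonzero $h\in PW$. By (F1), $f$ therefore alternates in sign at points $\eta_0<\dots<\eta_m$ of $\alpha+\mathbb Z$.

The last $2r+2$ gaps between these points contain at least $r+1$ base points of $U$. Since $U$ has codimension $r$ in $V_N$, the evaluations at $r+1$ base points are linearly dependent on $V_N$. This gives a nonzero signal with at most $r+1$ spikes and $N$ vanishing samples. Let $x$ be one of its locations. By construction and by Step 2,
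$$x>\eta_0+m-2r-2,\qquad x+l\in W_0\ \text{ for all integers } C(r+1)\le l\le N-C(r+1). \tag{10}$$

*Step 4: contradiction.* If $W_0$ is finite, (10) is impossible for large $K$, because $r=o(N)$.

If $W_0$ is infinite, a nonzero $g_0(S)\psi\in U_{K_0}$ vanishes on $\alpha-\mathbb N$. Then $(g_0(S)f)(\alpha+n)=0$ for all $n\le-N$. By Lemma 2(b), $f(\alpha+n)=0$ for all sufficiently negative $n$. Running the recurrence forward extends this to all $n\le-N$.

Hence $\eta_0>\alpha-N$. By (10), $W_0$ contains a point larger than $\alpha+m-(C+2)(r+1)$. This quantity tends to infinity with $K$, whereas $W_0$ is bounded above. ∎

**A Factor-Two Gap.** Under a mild regularity condition, all remaining kernels need essentially twice the minimal window, for every $K$.

**Theorem 5** (Gap). *Suppose that $0\ne\psi\in PW$ is not filtered binomial and that $\widehat\psi$ is real-analytic near $\omega=0$. Then $N_\psi(K)\ge4K-1$ for every $K\ge1$. Equality holds for $\psi(x)=\sin(\Omega x)/x$ with any $0<\Omega<\pi$.*

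*Proof.* Suppose $U\subset V_N$ is admissible with $N\le4K-2$. By Lemma 4 and time reversal, we may assume $\varepsilon_+=1$. For a nonzero $f\in U'$ and $|z|<1$, let
$$F(z)=\sum_{n\ge0}f(n)z^n=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\widehat f(\omega)}{1-ze^{\jmath\omega}}\,d\omega .$$
By Lemma 2, the series has radius of convergence $1$ and its coefficients eventually have one sign. Pringsheim's theorem [16, §7.21] states that such a series is singular at $z=1$.

However, $\widehat f$ is analytic near $0$. A small segment around $0$ in the integral can therefore be replaced by a semicircle in the upper half-plane. The resulting integral is analytic near $z=1$, a contradiction.

For the equality, let $\widehat w(\omega)=(\cos\omega-\cos\Omega)^{2K-1}$ on $[-\Omega,\Omega]$, and $\widehat w=0$ elsewhere. For $i<2K$, the $i$-th distributional derivative of $\widehat w$ is $\widehat\psi$ times a trigonometric polynomial of degree at most $2K-1$. So each $x^iw(x)$ is a real combination of the $4K-1$ shifts $\psi(x+n)$, $|n|\le2K-1$. After a translation, the window yields $2K$ weighted moments, and Prony's method applies outside the discrete zero set of $w$. ∎

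A filtered binomial spectrum is analytic and not identically zero on $(-\pi,\pi)$. Theorem 5 therefore covers raised-cosine kernels with roll-off strictly between $0$ and $1$. It also covers every strictly oversampled kernel whose spectrum is analytic at $0$.

## V. Conclusion

Among real bandlimited kernels, recovery of $K$ spikes from $2K$ consecutive samples for all $K$ characterizes the binomial kernels, in every FrFT domain. For these kernels, an exact time-domain algorithm removes the factor $M$ of [9]. When $2K$ linear measurements may be drawn from a longer window, only all-pole filterings of binomial kernels reach the rate of innovation asymptotically.

The results concern noiseless samples and guarantees that are uniform over spike locations on the whole line. Complex-valued $\psi$, aliased sampling and locations confined to a known interval are not covered. It also remains open whether Theorem 4 holds when the whole window is kept instead of $2K$ combinations of it. Proposition 1 settles that question for kernels of FIR type.
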